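# A SHORT PROOF OF THE CONVERGENCE OF A BROYDEN-LIKE METHOD FOR EQUATIONS WITH NONDIFFERENTIABLE TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1990) proved a semilocal convergence theorem for a Broyden-like method for $f(x)+g(x)=0$ in $R^n$, where $f'$ and $g$ are Lipschitz continuous and the starting data satisfy a Kantorovich-type condition. We prove this theorem, with the same hypotheses and error bounds, by a single induction in which each matrix is compared with the mean Jacobian along the current step. Uniqueness follows from one inequality, independently of the iteration. Chen's local and superlinear convergence results also receive short proofs under their original hypotheses.

*Key words and phrases:* Broyden's method, nondifferentiable terms, semilocal convergence, majorizing sequences, mean Jacobian.

## 1. Introduction

The method of Broyden (1965) solves a differentiable system $f(x)=0$ by rank-one corrections of an approximate Jacobian. Its semilocal theory goes back to Dennis (1971), and its local superlinear convergence to Broyden *et al.* (1973). For the equation

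$$F(x)=f(x)+g(x)=0,\qquad x\in D\subset R^n, \tag{1.1}$$

in which only $f$ is differentiable on the domain $D$, Chen (1990) studied the iteration

$$\begin{aligned}
x_{k+1}&=x_k-B_k^{-1}F(x_k),\\
B_{k+1}&=B_k+(t_k-B_ks_k)s_k^t/s_k^ts_k,\\
s_k&=x_{k+1}-x_k,\qquad t_k=f(x_{k+1})-f(x_k).
\end{aligned}\tag{1.2}$$

The main result of that paper is a Kantorovich-type theorem, Theorem 2.2 below. Its proof quotes a lemma of Dennis (1971) on the accumulated error of the matrices and bounds the steps by an induction involving all earlier steps. For uniqueness, it locates an arbitrary solution and follows its distance from the iterates through a second induction.

Later work includes Chen and Yamamoto (1992), on interval techniques for linear $f$, and Argyros (2007) and Argyros *et al.* (2011), on weaker conditions and finer majorants for Newton-like and Broyden-like methods. We have not examined the proofs in these three papers. Chen's proof is the simplest earlier one known to us, and it is our point of comparison.

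Our proof makes three changes.

1. We compare $B_k$ with the mean $J$ of $f'$ along the current step. The update does not increase the distance to $J$, so the one number $\|B_k-J\|$ controls both the next matrix and the next residual. This replaces Dennis' lemma.
2. We majorize the residual. The induction then uses only the current point and matrix, and a single identity handles all the scalar calculations.
3. We observe that the hypotheses make $F$ one-to-one on the whole ball. The localization, the second induction and the case distinction in Chen's statement all disappear.

The ingredients have precedents. The mean Jacobian is used for Broyden's update by Li and Fukushima (2000) and Lin *et al.* (2021), among others. The monotonicity of the matrix error for linear $f$ is classical (Broyden (1970)), and Chen uses it for that special case. Carrying a residual bound through the induction is the device of Ferreira and Svaiter (2012) for Newton's method. The injectivity argument is the usual one for a contractive perturbation of the identity. Our contribution is to combine these into a short proof of Chen's theorem.

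Section 2 treats local, superlinear and semilocal convergence in that order, with Chen's numbering of theorems and corollaries. The proof of Theorem 2.2 depends only on Lemma 2.1 and can be read first. Section 3 contains two small examples.

## 2. Convergence analysis

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $S(x,r)$, $\bar S(x,r)$ for open and closed balls. If $s_k=0$, then $x_k$ solves (1.1), and we put $B_{k+1}=B_k$.

Multiplying $f$, $g$ and $B_0$ on the left by a nonsingular matrix multiplies every $B_k$ by that matrix and leaves the $x_k$ unchanged. We use this to normalize one matrix to $I$ in each theorem. Recall also that $\|B-I\|\le 1-w$ with $w>0$ gives $\|Bs\|\ge w\|s\|$ for all $s$, so that $\|B^{-1}\|\le 1/w$.

**LEMMA 2.1.** *If a matrix $M$ and a number $\eta\ge0$ satisfy $\|t_k-Ms_k\|\le\eta\|s_k\|$, then*

$$\|B_{k+1}-M\|\le\|B_k-M\|+\eta .$$

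PROOF. We may assume $s_k\ne0$. With $u_k=s_k/\|s_k\|$, the update reads

$$B_{k+1}-M=(B_k-M)(I-u_ku_k^t)+(t_k-Ms_k)u_k^t/\|s_k\|, \tag{2.1}$$

and $I-u_ku_k^t$ is an orthogonal projection. □

We begin with the local results. Their proofs streamline the bounded deterioration argument of Broyden *et al.* (1973).

**THEOREM 2.1.** *Let $F(x^*)=0$ with $f'(x^*)$ nonsingular. Let $K\ge0$ and $0\le e\le1/3$ be such that, for $x\in D$,*

$$\begin{aligned}
\|f'(x^*)^{-1}(f'(x)-f'(x^*))\|&\le K\|x-x^*\|,\\
\|f'(x^*)^{-1}(g(x)-g(x^*))\|&\le e\|x-x^*\|.
\end{aligned}$$

*Assume that $x_0\in\bar S(x^*,r)\subset D$ and*

$$Kr\le 2(1-3e)/27,\qquad \|f'(x^*)^{-1}B_0-I\|\le4(1-3e)/27 .$$

*Then (1.2) is well defined and $\|x_{k+1}-x^*\|\le\frac12\|x_k-x^*\|$ for all $k\ge0$.*

PROOF. Normalize $f'(x^*)=I$, and put $E_k=B_k-I$ and $d_k=\|x_k-x^*\|$. For $d\le r$, the mean value inequality gives

$$\|f(y)-f(x)-(y-x)\|\le Kd\|y-x\|,\qquad x,y\in\bar S(x^*,d). \tag{2.2}$$

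We show by induction that

$$d_k\le r,\qquad 3\|E_k\|+6Kd_k+2e\le1. \tag{2.3}$$

This holds for $k=0$, since $3\|E_0\|+6Kd_0\le\frac89(1-3e)$. If it holds for $k$, then $B_k$ is nonsingular and $x_{k+1}-x^*=x_k-x^*-F(x_k)-E_ks_k$. Hence (2.2) yields

$$d_{k+1}\le Kd_k^2+\|g(x_k)-g(x^*)\|+\|E_ks_k\|. \tag{2.4}$$

Using $\|s_k\|\le d_k+d_{k+1}$ and then (2.3), we get

$$(1-\|E_k\|)d_{k+1}\le(Kd_k+e+\|E_k\|)d_k\le\tfrac12(1-\|E_k\|)d_k .$$

Thus $d_{k+1}\le d_k/2$. By (2.2) and Lemma 2.1 with $M=I$, we have $\|E_{k+1}\|\le\|E_k\|+Kd_k$. So $\|E_k\|+2Kd_k$ does not increase, and (2.3) holds for $k+1$. □

**COROLLARY 2.1.** *In the setting of Theorem 2.1, suppose that no $x_k$ equals $x^*$ and that $\|f'(x^*)^{-1}(g(x_k)-g(x^*))\|/\|s_k\|\to0$. Then the convergence is superlinear.*

PROOF. Keep the notation above, and note that $d_k/2\le\|s_k\|\le3d_k/2$. By (2.1) and (2.2), $E_{k+1}$ agrees with $E_k$ on the orthogonal complement of $u_k$, and $\|E_{k+1}u_k\|\le Kd_k$. Computing Frobenius norms in an orthonormal basis containing $u_k$, we find

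$$\|E_ku_k\|^2\le\|E_k\|_F^2-\|E_{k+1}\|_F^2+K^2d_k^2 .$$

Summation shows that $E_ku_k\to0$. Every term on the right of (2.4) is therefore $o(d_k)$. □

We turn to the semilocal theorem. Let $B_0$ be nonsingular, and let $K,e\ge0$ satisfy, for all $x,y\in D$,

$$\|B_0^{-1}(f'(x)-f'(y))\|\le K\|x-y\|,\qquad \|B_0^{-1}(g(x)-g(y))\|\le e\|x-y\|. \tag{2.5}$$

Define

$$a=\|B_0^{-1}F(x_0)\|,\qquad b=\|B_0^{-1}f'(x_0)-I\|,\qquad c=1-3b-e,$$

$$\chi(r)=a-cr+2Kr^2,\qquad w(r)=1-2b-5Kr/2,$$

$$r_0=0,\qquad r_{k+1}=r_k+\chi(r_k)/w(r_k).$$

Suppose that $a>0$, $c>0$ and $\chi(R)\le0$ for some $R>0$. Then $8Ka\le c^2$, and the least positive zero of $\chi$ is

$$t^*=\frac{2a}{c+\sqrt{c^2-8Ka}}\le R .$$

Since $4Kt^*\le8Ka/c\le c\le1-2b$, we have $0<w\le1$ on $[0,t^*]$. Expanding $\chi$ gives the identity

$$\chi(r+u)=\chi(r)-w(r)u+(b+e+3Kr/2+2Ku)u. \tag{2.6}$$

**THEOREM 2.2.** *Assume (2.5), $a>0$, $c>0$, $\chi(R)\le0$ and $\bar S(x_0,R)\subset D$, where $R>0$. Then (1.2) is well defined and converges to a solution $x^*\in\bar S(x_0,t^*)$ of (1.1), which is the only solution in $\bar S(x_0,R)$. The sequence $\{r_k\}$ is nondecreasing with limit $t^*$, and*

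$$\|x_{k+1}-x_k\|\le r_{k+1}-r_k,\qquad \|x^*-x_k\|\le t^*-r_k,\qquad k\ge0. \tag{2.7}$$

*Unless $K=b=e=0$, every $x_k$ lies in the open ball $S(x_0,t^*)$.*

PROOF. Normalize $B_0=I$. For $x,y\in\bar S(x_0,R)$, let $J(x,y)=\int_0^1f'(x+t(y-x))\,dt$, so that $f(y)-f(x)=J(x,y)(y-x)$. For $z\in D$ and any matrix $M$, (2.5) and the convexity of the norm give

$$\|J(x,y)-f'(z)\|\le\tfrac K2(\|x-z\|+\|y-z\|), \tag{2.8}$$

$$\|F(y)-F(x)-M(y-x)\|\le(\|M-J(x,y)\|+e)\|y-x\|. \tag{2.9}$$

We prove by induction that

$$\|x_k-x_0\|\le r_k\le t^*,\qquad \|B_k-f'(x_k)\|\le b+Kr_k,\qquad \|F(x_k)\|\le\chi(r_k). \tag{2.10}$$

For $k=0$, this follows from the definitions of $a$ and $b$. Assume it for $k$, and write $r=r_k$ and $h=\chi(r)/w(r)\ge0$. By (2.6), $\chi(r+u)\ge w(r)(h-u)>0$ for $0\le u<h$. Hence $r_{k+1}=r+h\le t^*$. Taking $u=h$ gives

$$\chi(r_{k+1})=(b+e+3Kr/2+2Kh)h. \tag{2.11}$$

Passing from $B_k$ to $I$ through $f'(x_k)$ and $f'(x_0)$, we have

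$$\|B_k-I\|\le(b+Kr)+Kr+b\le1-w(r).$$

So $B_k$ is nonsingular, $\|s_k\|\le h$, and $\|x_{k+1}-x_0\|\le r_{k+1}$.

Now put $J=J(x_k,x_{k+1})$ and $\delta=\|B_k-J\|$. By (2.8), $J$ is within $Kh/2$ of both $f'(x_k)$ and $f'(x_{k+1})$. In particular, $\delta\le b+Kr+Kh/2$. Since $t_k=Js_k$, Lemma 2.1 with $\eta=0$ gives $\|B_{k+1}-J\|\le\delta$, and therefore

$$\|B_{k+1}-f'(x_{k+1})\|\le\delta+Kh/2\le b+Kr_{k+1}.$$

Since $F(x_k)+B_ks_k=0$, (2.9) with $M=B_k$ and (2.11) give

$$\|F(x_{k+1})\|\le(\delta+e)h\le\chi(r_{k+1}).$$

This completes the induction and proves the first estimate in (2.7).

The sequence $\{r_k\}$ is nondecreasing and bounded by $t^*$, and $0\le\chi(r_k)\le r_{k+1}-r_k\to0$. Its limit is thus $t^*$. Summing the first estimate in (2.7) shows that $\{x_k\}$ converges to a point $x^*$ satisfying the second, and (2.10) gives $F(x^*)=0$. If $K+b+e>0$, then by (2.11) $\chi(r_k)>0$ implies $\chi(r_{k+1})>0$, so $r_k<t^*$ for all $k$.

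Finally, let $x,y\in\bar S(x_0,R)$ be solutions. By (2.8) with $z=x_0$ and (2.9) with $M=I$,

$$\|y-x\|\le(b+KR+e)\|y-x\|.$$

But $\chi(R)\le0<a$ implies $2KR<c$, so $b+KR+e<1$. Hence $x=y$. □

*Remark 1.* Theorem 2.2 contains Chen's statement. When $\chi(R)=0$ and $t^*<R$, Chen obtains uniqueness only in the open ball $S(x_0,R)$, whereas we obtain it in the closed ball in every case.

Two details of the original need comment. First, it prints $t^*=(c-\sqrt{c^2-8Ka})/8K$. This is a misprint, since $t^*$ is defined there as a zero of $\chi$, which requires the denominator $4K$. Second, that formula presupposes $K>0$. If $K=0$ is admitted, the exception $K=b=e=0$ in our last assertion is unavoidable: for $f(x)=x$, $g=0$ and $x_0=B_0=1$, we have $|x_1-x_0|=1=t^*$.

*Remark 2.* The proof has some slack. Theorem 2.2 remains true when $\chi$ and $w$ are replaced throughout by

$$\chi_1(r)=a-cr+3Kr^2/2,\qquad w_1(r)=1-2b-2Kr,$$

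which relaxes the condition $8Ka\le c^2$ to $6Ka\le c^2$. Indeed, the least positive zero is now $t^*=2a/(c+\sqrt{c^2-6Ka})$, so $3Kt^*\le c$ and $w_1>0$ on $[0,t^*]$. Identity (2.6) becomes

$$\chi_1(r+u)=\chi_1(r)-w_1(r)u+(b+e+Kr+3Ku/2)u .$$

The bounds $\|B_k-I\|\le1-w_1(r)$ and $(\delta+e)h\le\chi_1(r+h)$ still hold, and $\chi_1(R)\le0$ gives $3KR/2<c$, which suffices for uniqueness. Nothing else in the proof changes. We do not claim that the constant $6$ is optimal.

**COROLLARY 2.2.** *Let $D=R^n$ and $f(x)=Ax$. Suppose that $g$ satisfies (2.5) and that $3\|B_0^{-1}A-I\|+e<1$. Then (1.1) has exactly one solution, and (1.2) converges to it from every $x_0\in R^n$.*

PROOF. Here $K=0$. If $a>0$, apply Theorem 2.2 with any $R\ge a/c$. If $a=0$, the iteration stays at the solution $x_0$. In both cases $b+e<1$, so (2.9) with $M=I$ gives uniqueness in $R^n$. □

## 3. Numerical examples

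*Example 1.* On $D=R$, take $f(x)=7x+x^2/2$, $g(x)=-2|x|$, $x_0=1$ and $B_0=8$. The function $F$ is not differentiable at its zero $x^*=0$. The constants are $K=1/8$, $e=1/4$, $b=0$ and $a=11/16$, so

$$6Ka=\tfrac{33}{64}<c^2=\tfrac{36}{64}<8Ka=\tfrac{44}{64}.$$

Chen's condition fails, but Remark 2 applies with $R=t^*=2-1/\sqrt3$. The iterates are given by $x_1=5/16$ and $x_{k+1}=x_k(4+x_{k-1})/(14+x_{k-1}+x_k)$. Table 1 compares their errors with the bounds obtained from $\chi_1$ and $w_1$.

Table 1.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\lvert x_k-x^*\rvert$ | 1.0000 | 0.3125 | 0.1020 | 0.0305 | 0.0089 |
| $t^*-r_k$ | 1.423 | 0.735 | 0.421 | 0.255 | 0.160 |

*Example 2.* The matrix bound in (2.10) has coefficient $K$, where the lemma of Dennis used by Chen has $3K/2$. The coefficient $K$ cannot be lowered. On $D=R^2$, take $f(u,v)=(u,\,v+uv)$ and $g\equiv(-a,0)$ with $0<a\le1/8$, and start from $x_0=0$, $B_0=I$. Then $K=1$, $b=e=0$, and Theorem 2.2 applies with $R=1/4$. We find $x_1=(a,0)$, $B_1=I$ and $f'(x_1)=\operatorname{diag}(1,1+a)$. Hence $\|B_1-f'(x_1)\|=a=b+Kr_1$.
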